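# The Memory Cost of User-Level Privacy for Continual Releases of Monotone Streaming Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Known small-space algorithms for the private continual release of frequency moments protect one item of the stream. A person usually contributes many items, and the standard remedy, capping contributions, keeps a counter for every person. We determine when user-level differential privacy is possible in small space on insertion-only streams with unbounded contributions. An estimate counts as accurate if, up to a multiplicative factor, it lies between the true value and the least value obtainable by deleting $k$ users.

Let $f$ be any monotone, polynomially bounded statistic that has a mergeable sketch. We show that its memory cost is governed by a robust form $\phi$ of fractional block sensitivity. About $\phi$ non-private sketches suffice for continual release with pure privacy. Conversely, for polylogarithmic $k$, even a single approximately private release needs about $\phi$ bits, up to polylogarithmic factors in the space and accuracy parameters. This yields a zero-one law for all such statistics with polylogarithmic sketches.

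As a consequence, for every fixed $p\ge0$, the moment $F_p$ can be continually released with user-level $\varepsilon$-privacy and ratio $1+\eta$ in nearly non-private space, with $k=O(\log T\log(T/\eta)/(\varepsilon\eta))$ on streams of length $T$. The dependence of $k$ on $T$ is optimal. We also release degree moments of order at most two with node privacy in polylogarithmic space. Finally, we release $F_p$ over sliding windows, protecting everything that a user contributes within one window length.

## 1 Introduction

A private streaming algorithm must fit in small memory, and its entire sequence of answers must be differentially private (DP) [DNPR10]. Epasto, Mao, Muñoz Medina, Mirrokni, Vassilvitskii and Zhong [EMM+23] showed that these demands are compatible for all frequency moments. Their guarantee is at the *event level*: it hides one item. For a person who contributes a thousand items, the privacy parameter is a thousand times larger.

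*User-level* privacy hides all of a person's items. It is normally obtained by discarding the items of a user who exceeds a cap [AKMV19], which requires tracking the users. Epasto, Lyu and Manurangsi [ELM26] proved that this memory cost is unavoidable for certain problems with deletions. We ask the general question for insertion-only streams: which statistics can be released with user-level privacy in small space?

**Motivating example: advertising reports.** The work [EMM+23] was prompted by a server that collects reports about advertisements from browsers. Suppose such a server wants to publish how many different advertisements have been reported, or how concentrated the reports are. One browser may send any number of reports, interleaved with everyone else's. Our algorithm protects each browser's whole history in polylogarithmic memory, without learning which browsers are the active ones.

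### 1.1 Computational Model

A stream has $T\ge10$ timestamps and is fixed in advance. Each timestamp holds either $\perp$ or a *record* $(u,a)$, where $u$ is a user and $a$ belongs to a universe $\mathcal U$ of size $n$. The number of possible user names is between $2T$ and $\mathrm{poly}(T)$. A *dataset* is a set of at most $T$ records; records with different timestamps are distinct.

A *statistic* $f$ is a function of the multiset of elements in a dataset. Throughout, $f$ is monotone under adding records and takes values in $\{0\}\cup[1,V]$, where $V=\mathrm{poly}(T)$.

Let $f^{-k}(X)$ be the least value of $f$ obtainable by deleting all records of at most $k$ users from $X$. A number $y$ is **$(\alpha,k)$-accurate** for $X$ if
$$f^{-k}(X)/\alpha\ \le\ y\ \le\ f(X).$$
This is the down-neighborhood type of guarantee used in [FDY22, LRSS25]. It adapts to the input. For example, if $f$ is subadditive, then $f-f^{-k}$ is at most $k$ times the largest value of a single user's records.

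In *continual release*, the output at every timestamp must be accurate for the records seen so far. We take $\varepsilon\in(0,1]$ and $\eta\in(0,1/2)$. The notation $\tilde O$ hides factors polynomial in $\log(Tn)$, $1/\eta$ and $1/\varepsilon$.

### 1.2 Our Results and Comparison to Prior Work

#### 1.2.1 A Characterization for Monotone Statistics

The governing parameter does not mention users or privacy. Let $f^{[k]}(X)$ be the least value of $f$ obtainable by deleting at most $k$ *records*.

**Definition 1.1.** A set $P\subseteq X$ is *$(\alpha,k)$-critical* if $f(X\setminus P)<f^{[k]}(X)/\alpha$. A *packing* assigns nonnegative weights to the critical subsets of $X$ so that the sets containing any one record have total weight at most $1$. Let $\phi_{\alpha,k}(f)$ be the largest total weight of a packing over all datasets $X$, or $1$ if that is larger.

**Theorem 1.2 (Algorithm, informal version of Theorem 3.4).** *Suppose $f$ has a mergeable $(1+\eta)$-approximate sketch of $\sigma$ bits. Then it has a user-level $\varepsilon$-DP continual release algorithm using $\tilde O(\phi_{\alpha,k}(f)\,\sigma)$ bits. With probability $1-1/T$, all outputs are $(\alpha(1+\eta)^3,\ k+\tilde O(1))$-accurate.*

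**Theorem 1.3 (Lower bound, informal version of Theorem 4.3).** *Let $\ell=\lceil\log_2T\rceil$ and $K=\ell(k\ell+1)$. For every statistic $f$, a one-pass user-level $(1,0.1)$-DP algorithm whose final answer is $(\alpha,k)$-accurate with probability $0.9$ needs*
$$\Omega\big(\phi_{\alpha^{\ell^2},K}(f)\,/\,(\ell^3K^4)\big)\text{ bits.}$$

With unlimited memory, every statistic can be released with accuracy $(1+\eta,\tilde O(1))$; see Remark 3.5. Theorem 1.3 therefore isolates a cost in memory. Its change from $\alpha$ to $\alpha^{\ell^2}$ amounts to rescaling $\eta$ by a polylogarithmic factor, which gives the following equivalence.

**Corollary 1.4 (Zero-one law).** *Consider a family of statistics with mergeable $(1+\eta)$-approximate sketches of $\tilde O(1)$ bits for every $\eta$. The following are equivalent, where we set $\varepsilon=1$ in (a) and (b).*

* *(a) For every $\eta$, a one-pass user-level $(1,0.1)$-DP algorithm with $\tilde O(1)$ bits gives one final answer that is $(1+\eta,\tilde O(1))$-accurate with probability $0.9$.*
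* *(b) For every $\eta$, there is $k=\tilde O(1)$ with $\phi_{1+\eta,k}(f)=\tilde O(1)$.*
* *(c) For all $\eta$ and $\varepsilon$, a user-level $\varepsilon$-DP continual release algorithm with $\tilde O(1)$ bits is $(1+\eta,\tilde O(1))$-accurate at all timestamps with probability $1-1/T$.*

The bounds of [ELM26] concern specific problems with deletions and reach $T^{1/3-o(1)}$ bits, under a different accuracy requirement. Theorem 1.3 applies to every monotone statistic. Section 5.4 gives a simple statistic that needs polylogarithmic memory at the event level and nearly $T$ bits at the user level.

#### 1.2.2 Frequency Moments and Related Statistics

For monotone norms and normalized monotone submodular functions, $\phi_{1+\eta,0}=O(1/\eta)$. For these statistics, user-level privacy multiplies the size of any mergeable sketch by only $\tilde O(1)$. Let $\psi_p=1$ for $p\le2$ and $\psi_p=n^{1-2/p}$ for $p>2$.

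**Theorem 1.5 (Informal version of Theorems 5.2 and 5.3).** *For fixed $p\ge0$, the moment $F_p$ has a user-level $\varepsilon$-DP continual release algorithm with $\tilde O(\psi_p)$ bits and accuracy $(1+\eta,k)$, where*
$$k=O\Big(\frac{\log T\,\log(T/\eta)}{\varepsilon\eta}\Big).$$
*For $n\ge T$, every user-level $\varepsilon$-DP continual release algorithm needs $k=\Omega(\min\{T^{1/4},\varepsilon^{-1}\log^2T\})$, whatever its memory.*

Giving each timestamp its own user recovers the main theorem of [EMM+23] for fixed $p$. The later black-box transformation of Gogate, Tomashevsky and Zhou [GTZ26] requires bounded sensitivity, whereas here one user may account for the entire statistic.

Our general algorithm enumerates quasi-polynomially many sets at each timestamp. For $F_p$, we reduce this to $\tilde O(1)$ sketch operations by increasing $k$ by a factor $O(\eta^{-2})$.

There are two further applications.

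1. **Node privacy.** For fixed $p\in[0,2]$, the degree moment $\sum_v\deg(v)^p$ of an insertion-only edge stream can be continually released in $\tilde O(1)$ bits, with no degree bound (Corollary 5.4).
2. **Sliding windows.** The moment $F_p$ of the last $W$ timestamps can be released in $\tilde O(\psi_p)$ bits, protecting all records of a user within any $W$ consecutive timestamps (Theorem 6.3). Some restriction of this kind is necessary.

### 1.3 Our Techniques

**Protecting buckets.** We hash users into buckets, keep a sketch of each bucket, and make the output private under arbitrary changes to one bucket. The price is that the answer may ignore the $b$ most influential buckets, which contain very many users. A fractional cover of the critical sets shows that deleting the worst $b$ buckets does about as much damage as deleting the worst $2b$ users.

**Undetectable mergers.** Suppose a dataset has many disjoint critical sets, each shared among a few users. If one such set actually belongs to a single user, privacy forces the algorithm to lower its answer. Detecting this solves multiparty set disjointness.

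This reduction loses the square of the number of users in a critical set, so it says nothing about large sets. To handle those, we merge users in pairs for $\ell$ rounds. If the statistic has a small-space private algorithm, then in each round almost all pairs can be merged without much changing the accuracy benchmark. Eventually a whole critical set belongs to one user, which is a contradiction.

**From fractional to disjoint packings.** A large fractional packing need not contain even two disjoint sets. We delete a random critical set gradually, at each step removing the part that avoids a fresh batch of other critical sets. Some step causes a noticeable drop. The parts removed at that step are disjoint across the batch.

### 1.4 Related Work

Fang, Dong and Yi [FDY22] introduced the shifted inverse mechanism for monotone functions. Linder, Raskhodnikova, Smith and Steinke [LRSS25] extended it by taking maxima over subsets. We apply both ideas to buckets. Partitioning data for privacy goes back to subsample-and-aggregate [NRS07], and [SS25, BLMS26] study trade-offs between the amount of data discarded and the number of evaluations.

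Geometric thresholds with the sparse vector technique appear in [FHO21]. Blocki, Grigorescu, Mukherjee and Zhou [BGMZ23] privatize approximation algorithms for functions of low sensitivity. Aamand, Chen and Silwal [ACS26] treat $F_0$ and $F_2$ with deletions at the event level.

Continual release without an a priori contribution bound is studied by Dong, Luo and Yi [DLY23], and unconditional node privacy by Jain, Smith and Wagaman [JSW24]. These algorithms keep state for each user or vertex. The first memory separation for privacy used cryptographic assumptions [DSWZ23].

Block sensitivity is due to Nisan [Nis91]. Its fractional version and the dual covering problem are studied in [Aar08, GSS16].

## 2 Preliminaries

### 2.1 Notation

For a set $R$ of users, $X-R$ denotes $X$ without their records. Monotonicity gives $f^{-k}\le f^{[k]}$. Critical sets are nonempty, so $\phi_{\alpha,k}\le T$. Also, $\phi_{\alpha,k}$ is nonincreasing in $\alpha\ge1$ and in $k$.

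If $x_a$ is the frequency of $a$, then $F_p=\sum_ax_a^p$, with $0^0=0$. In statements about $F_p$, constants and the exponents hidden by $\tilde O$ may depend on $p$.

### 2.2 Mergeable Sketches

A *mergeable $(1+\eta)$-approximate sketch of $\sigma$ bits* uses a random seed to map multisets to states. The state of a disjoint union can be computed from the states of its parts. For each fixed $X$, the state yields an estimate in $[f(X),(1+\eta)f(X)]$ with probability at least $2/3$. The seed, the state and all these computations fit in $\sigma$ bits. The median of $O(\log(1/\xi))$ copies fails with probability at most $\xi$.

For every fixed $p\ge0$, the moment $F_p$ has such a sketch with $\sigma=\tilde O(\psi_p)$. For $p>0$, it can be taken to be linear in the frequency vector [Ind06, KNW10, AKO11].

### 2.3 Differential Privacy

Two streams are *neighbors* if there is a user $u$ such that, wherever they differ, each stream holds $\perp$ or a record of $u$. An algorithm is $(\varepsilon,\delta)$-DP if the probability of any set of output histories on a stream is at most $e^\varepsilon$ times its probability on any neighbor, plus $\delta$. We write $\varepsilon$-DP when $\delta=0$.

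**Lemma 2.1 (Sparse vector [DR14, Section 3.6]).** *For every budget $\Lambda\ge1$ and threshold $\theta$, there is an $\varepsilon$-DP procedure that answers adaptively chosen queries of sensitivity at most $3$ with "yes" or "no", and halts after $\Lambda+1$ answers "yes". There is an integer $\Delta$ with*
$$\ln(10T^2)\le\Delta=O(\Lambda\log(T\Lambda)/\varepsilon)$$
*such that the following holds with probability $1-1/(10T^2)$. Among the first $2(T+\Lambda+1)$ answers, every "yes" has query value above $\theta-\Delta$, and every "no" has query value below $\theta$.*

As in [EMM+23], a Laplace variable occupies one word. Our lower bound holds even when the algorithm has free access to an unlimited read-only random string.

### 2.4 Communication Tools

**Lemma 2.2 (Set disjointness [CKS03, Gro09]).** *Suppose $J\ge2$ players hold subsets of $[d]$. Either the sets are pairwise disjoint, or they share one element and are otherwise disjoint. A public-coin protocol that decides which case holds with a sufficiently small constant error communicates $\Omega(d/J)$ bits in total.*

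## 3 Continual Released Monotone Statistics

Section 3.1 compares deleting buckets with deleting users. Section 3.2 tracks a statistic privately at the level of buckets. Section 3.3 combines the two.

### 3.1 Hashing Users into Buckets

Let $h$ map users to $[m]$. For $B\subseteq[m]$, write $X_{-B}=X-h^{-1}(B)$, and define
$$G_j(X)=\min_{|B|\le j}f(X_{-B}).$$

**Lemma 3.1.** *Let $\phi\ge\phi_{\alpha,k}(f)$, and let $h$ be uniform and $\lambda$-wise independent. Suppose that either*

1. *$m\ge e^2\phi^2b$ and $\lambda=2b$; or*
2. *$m\ge e\phi b$ and $\lambda=\lceil b(3+\ln\phi)\rceil$.*

*Then every fixed dataset $X$ satisfies $G_b(X)\ge f^{-(k+\lambda)}(X)/\alpha$ with probability at least $1-e^{-b}$.*

*Proof.* Let $v=f^{-(k+\lambda)}(X)$. If deleting at most $\lambda$ users can empty $X$, then $v=f(\emptyset)$ and the claim is immediate. Assume otherwise.

Let $C$ be a set of fewer than $\lambda$ users. By linear programming duality, there is a distribution $\pi_C$ on the records of $X-C$ that gives mass at least $1/\phi$ to every critical subset of $X-C$.

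Generate distinct users $u_1,\dots,u_\lambda$ independently of $h$ as follows. Given the set $C$ of users chosen so far, draw a record from $\pi_C$ and take its user.

Call a set $R$ of users *harmful* if $f(X-R)<v/\alpha$. If $R$ is harmful, $C\subseteq R$ and $|C|<\lambda$, then
$$f(X-R)<v/\alpha\le f^{[k]}(X-C)/\alpha.$$
Thus the records of $X-C$ that belong to $R$ form a critical set. It follows that all $\lambda$ chosen users lie in $R$ with probability at least $\phi^{-\lambda}$.

Fix $B$ with $|B|=b$. Over both $h$ and the process, all chosen users lie in $h^{-1}(B)$ with probability $(b/m)^\lambda$. Therefore
$$\Pr[h^{-1}(B)\text{ is harmful}]\le(\phi b/m)^\lambda.$$

Put $\kappa=m/(\phi b)$. By monotonicity, it suffices to take a union bound over sets of size exactly $b$. The failure probability is at most
$$\binom mb\kappa^{-\lambda}\le(e\kappa\phi)^b\kappa^{-\lambda}.$$
This decreases with $\kappa$, since $\lambda>b$. It is at most $e^{-b}$ at $\kappa=e^2\phi$ in case 1 and at $\kappa=e$ in case 2. ∎

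### 3.2 Tracking a Statistic over Buckets

Let $X_t$ be the dataset of interest at time $t$, either a prefix or a window. Suppose we can compute estimates $\hat f_t(B)$ for all $|B|\le b$. We require them to be *local*: for fixed seeds, $\hat f_t(B)$ does not depend on the records hashed into $B$. They are *correct* if
$$f((X_t)_{-B})\le\hat f_t(B)\le(1+\eta)f((X_t)_{-B})\quad\text{for all }t\text{ and }B.$$

For $0\le j\le b$, define
$$M_{t,j}=\min_{|B|\le j}\ \max_{B'\supseteq B,\ |B'|\le b}\hat f_t(B').$$
This is nonincreasing in $j$. When the estimates are correct, monotonicity of $f$ gives
$$G_j(X_t)\le M_{t,j}\le(1+\eta)G_j(X_t).\tag{1}$$

The *grid* consists of $0$ and the powers of $1+\eta$ in $[1,V]$. It has $L=O(\log T/\eta)$ points.

**Algorithm 1: Tracking over Buckets.**

*Parameters:* a budget $\Lambda$, the corresponding $\Delta$ from Lemma 2.1, an integer $b\ge2\Delta$, and $\rho\ge1$.

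Start the procedure of Lemma 2.1 with $\theta=b+1$, and set $y=0$. At each timestamp $t$:

1. Ask the query $|\{j:M_{t,j}>\rho(1+\eta)^2y\}|$. On "yes", move $y$ up one grid point and repeat step 1.
2. Ask the query $|\{j:M_{t,j}<y\}|$. On "yes", move $y$ down one grid point and return to step 1.
3. Output $y/(1+\eta)$.

Moves off the grid are ignored. If the procedure halts, $y$ stays fixed from then on.

**Lemma 3.2 (DP guarantee).** *With local estimates, Algorithm 1 is $\varepsilon$-DP for every choice of $h$ and of the seeds.*

*Proof.* Two neighbors differ only within one bucket $i$. Let $M$ and $M'$ be their arrays, and let $B$ attain $M_{t,j}$ for some $j<b$. Every superset of $B\cup\{i\}$ has the same estimate on both streams. Hence $M'_{t,j+1}\le M_{t,j}$, and the same holds with the streams exchanged. Both queries therefore have sensitivity $1$. The outputs are functions of the answers of Lemma 2.1. ∎

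**Lemma 3.3 (Accuracy).** *Assume the estimates are correct. Suppose there are $z_t\in\{0\}\cup[1,V]$ with*
$$G_{b-\Delta}(X_t)/\rho\le z_t\le G_\Delta(X_t).$$
*Let $y_t^*$ be $z_t$ rounded down to the grid, and suppose that $0,y_1^*,y_2^*,\dots$ travels at most $\Lambda$ grid steps in total. Then, with probability $1-1/(10T^2)$, every output lies in*
$$\big[\,G_b(X_t)/(\rho(1+\eta)^3),\ f(X_t)\,\big].$$

*Proof.* By (1), we have $M_{t,b-\Delta}\le\rho(1+\eta)^2y_t^*$ and $y_t^*\le M_{t,\Delta}$. Condition on the event of Lemma 2.1.

A "yes" in step 1 implies $M_{t,b-\Delta}>\rho(1+\eta)^2y$, so $y<y_t^*$. A "yes" in step 2 implies $M_{t,\Delta}<y$, so $y>y_t^*$. Every move thus reduces the grid distance to $y_t^*$ by one. There are at most $\Lambda$ moves, and the procedure never halts.

At step 3, both query values are at most $b$. Hence $M_{t,b}\le\rho(1+\eta)^2y$ and $y\le M_{t,0}$. Apply (1). ∎

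### 3.3 Putting Hashing and Tracking Together

**Theorem 3.4.** *Suppose $f$ has a mergeable $(1+\eta)$-approximate sketch of $\sigma$ bits. Let $\alpha\ge1$, $k\ge0$ and $\phi=\phi_{\alpha,k}(f)$. There is an $\varepsilon$-DP continual release algorithm whose outputs are all $(\alpha(1+\eta)^3,k+\lambda)$-accurate with probability $1-1/T$. For some*
$$b=O\Big(\frac{\log T\,\log(T/\eta)}{\varepsilon\eta}\Big),$$
*one can take either $\lambda=2b$ and space $\tilde O(\phi^2\sigma)$, or $\lambda=O(b\log(2\phi))$ and space $\tilde O(\phi\sigma)$.*

*Proof.* Set $\Lambda=L$, $b=2\Delta$ and $\rho=1$. Choose $\lambda$ and the least power of two $m$ allowed by the relevant case of Lemma 3.1.

Maintain $O(b\log m+\log T)$ sketches of each bucket, using the same seeds across buckets. Compute $\hat f_t(B)$ by merging the buckets outside $B$ and taking a median. These estimates are local. By a union bound, they are correct with probability $1-1/(10T^2)$.

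Run Algorithm 1. Privacy follows from Lemma 3.2. The sequence $z_t=G_\Delta(X_t)$ is nondecreasing, so Lemma 3.3 applies. Lemma 3.1 holds for all prefixes except with probability $Te^{-b}\le1/(10T)$. This proves accuracy.

The sketches use $\tilde O(m\sigma)$ bits, and $h$ uses $O(\lambda\log(Tm))$ bits. Enumerating the sets in the definition of $M_{t,j}$ needs only $O(b\log m)$ further bits. ∎

**Remark 3.5.** With unlimited memory, give each user its own bucket and evaluate $f$ exactly. Then $G_b=f^{-b}$, so Algorithm 1 is $((1+\eta)^3,b)$-accurate for every statistic.

## 4 A Memory Lower Bound for Every Monotone Statistic

Throughout this section, fix a one-pass algorithm $\mathcal A$ with $s\ge1$ bits of memory. Assume that its final answer is $(1,0.1)$-DP and, on every stream, is $(\alpha,k)$-accurate with probability at least $0.9$. Put
$$\ell=\lceil\log_2T\rceil,\qquad k_1=k\ell+1,\qquad K=\ell k_1.$$

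A *block system* consists of datasets $X_1,\dots,X_d$ and pairwise disjoint sets $Q_1,\dots,Q_d$, called blocks, whose union $Q$ is contained in every $X_i$. Since $f$ ignores user names, we are free to reassign records to users.

### 4.1 Blocks Shared by Few Users

**Lemma 4.1.** *Consider a block system in which each block belongs to at most $J$ users, and these users own no other records in any $X_i$. If*
$$f(X_i\setminus Q_i)<f^{-k}(X_i)/\alpha\quad\text{for all }i,$$
*then $d=O(J^2s\ell)$.*

*Proof.* We may assume $J\ge2$. The blocks are nonempty, so $d\le T$. Rename the users so that every $X_i$ uses names in $[T]$, consistently on $Q$. Number the users of each block from $1$ to $J$, allowing users with no records. Put $v_i=f^{-k}(X_i)/\alpha$.

Given a disjointness instance $S_1,\dots,S_J$, the players run $\mathcal A$ in turn and pass on its memory. For every $i$, player $j$ inserts the records of the $j$-th user of $Q_i$. The player uses the name $T+i$ if $i\in S_j$, and the original name otherwise.

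Then, separately for each $i$, the last player continues from a copy of the resulting state. The player inserts $X_i\setminus Q$, pads with $\perp$, and tests whether the answer is at least $v_i$.

If the sets are disjoint, the $i$-th stream contains $X_i$ up to renaming users. Each test then passes with probability at least $0.9$.

If $i$ lies in every set, user $T+i$ owns exactly $Q_i$. Erasing this user gives a neighboring stream of value $f(X_i\setminus Q_i)<v_i$, on which the test passes with probability at most $0.1$. By privacy, the actual $i$-th test passes with probability at most $0.1e+0.1<0.4$.

Run $O(\ell)$ independent copies, take a majority for each $i$, and report "disjoint" if all majorities pass. This solves disjointness with $O(Js\ell)$ bits. Lemma 2.2 completes the proof. ∎

### 4.2 Blocks of Arbitrary Size

**Lemma 4.2.** *Let $j\ge0$ and $J=j+k_1$. If a block system satisfies*
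$$f^{[j]}(X_i\setminus Q_i)<f^{[J]}(X_i)/\alpha^\ell\quad\text{for all }i,$$
*then $d=O(J^4s\ell^2)$.*

*Proof.* A partition $\Pi$ of $Q$ defines an assignment of users: each part is one user, and each record outside $Q$ has its own user. Write $f_\Pi^{-r}$ for deletion of at most $r$ users under this assignment.

Put $v_i=f^{[J]}(X_i)$ and $j_l=J-lk$. We construct partitions $\Pi_0,\dots,\Pi_\ell$, each refining the blocks, such that
$$f_{\Pi_l}^{-j_l}(X_i)\ge v_i/\alpha^l\quad\text{for all }i.\tag{2}$$
The partition $\Pi_0$ into singletons satisfies (2).

*One round.* Given $\Pi_l$, pair its parts within each block, leaving at most one part per block unpaired. Merge every pair.

A *violation* is an index $i$ together with a union $B$ of at most $j_{l+1}$ current users such that $f(X_i\setminus B)<v_i/\alpha^{l+1}$. While a violation exists, write $B=E\cup R$, where $E$ is the union of the merged pairs in $B$ and $R=B\setminus E$. By (2), $E$ is nonempty. Split the pairs in $E$ back into their two parts.

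This process terminates. Its final partition $\Pi_{l+1}$ satisfies (2).

*Few pairs are split.* List the violations of this round in order as $(i_a,E_a,R_a)$, for $1\le a\le N$. The sets $E_a$ are disjoint, and each consists of at most $2J$ users of $\Pi_l$. The set $R_a$ consists of at most $j_{l+1}$ users of $\Pi_l$. It meets $E_c$ for at most $J$ indices $c$, and only for $c<a$, because later pairs were still merged at step $a$.

Greedy coloring with $J+1$ colors therefore gives a set $I$ of at least $N/(J+1)$ indices with $R_a\cap E_c=\emptyset$ for all $a,c\in I$. The datasets $X_{i_a}\setminus R_a$ and blocks $E_a$, for $a\in I$, form a block system. It satisfies
$$f_{\Pi_l}^{-k}(X_{i_a}\setminus R_a)\ \ge\ f_{\Pi_l}^{-j_l}(X_{i_a})\ \ge\ v_{i_a}/\alpha^l\ >\ \alpha\,f\big(X_{i_a}\setminus(R_a\cup E_a)\big).$$
Lemma 4.1 gives $|I|=O(J^2s\ell)$. Thus $N=O(J^3s\ell)$, and the round splits $O(J^4s\ell)$ pairs.

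*Every block contains a split pair.* Suppose no pair in $Q_i$ is ever split. Its number of parts is halved, rounding up, in every round. Since $|Q_i|\le2^\ell$, it is a single part of $\Pi_\ell$. As $j_\ell=j+1$, inequality (2) gives
$$f^{[j]}(X_i\setminus Q_i)\ge f_{\Pi_\ell}^{-(j+1)}(X_i)\ge v_i/\alpha^\ell,$$
contrary to the hypothesis. Hence $d$ is at most the total number of pairs split in the $\ell$ rounds. ∎

### 4.3 Fractional Packings

**Theorem 4.3.** *Under the assumptions of this section, $\phi_{\alpha^{\ell^2},K}(f)=O(s\ell^3K^4)$.*

*Proof.* Call the left side $\phi$, and assume $\phi\ge2$. Normalize an optimal packing. This gives a dataset $X$ and a distribution $\mu$ on its $(\alpha^{\ell^2},K)$-critical sets under which each record appears with probability at most $1/\phi$. Let $d=\lfloor\phi/2\rfloor$.

Draw $P\sim\mu$. Independently draw $Z_1,\dots,Z_\ell$, each a union of $d-1$ independent samples from $\mu$. Define
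$$Y_0=X,\qquad Y_l=Y_{l-1}\cap Z_l,\qquad X^l=(X\setminus P)\cup Y_l.$$
A record belongs to each $Z_l$ with probability at most $1/2$. Thus
$$\Pr[P\cap Y_\ell\ne\emptyset]\le T2^{-\ell}/\phi\le1/2.$$

When this intersection is empty, the sequence runs from $X^0=X$ to $X^\ell=X\setminus P$. Since $P$ is critical, some $l\in[\ell]$ then satisfies
$$f^{[(\ell-l)k_1]}(X^l)<f^{[(\ell-l+1)k_1]}(X^{l-1})/\alpha^\ell.\tag{3}$$
Otherwise, chaining the reverse inequalities would give $f(X\setminus P)\ge f^{[K]}(X)/\alpha^{\ell^2}$. Fix an $l$ for which (3) holds with probability at least $1/(2\ell)$.

Now draw $Y$ distributed as $Y_{l-1}$, and independently draw $P_1,\dots,P_d\sim\mu$. Put
$$X_i=(X\setminus P_i)\cup Y,\qquad Q_i=(P_i\cap Y)\setminus\bigcup_{i'\ne i}P_{i'}.$$
The sets $Q_i$ are disjoint and lie in $Y$, which is contained in every $X_i$. So this is a block system. Moreover,
$$X_i\setminus Q_i=(X\setminus P_i)\cup\Big(Y\cap\bigcup_{i'\ne i}P_{i'}\Big).$$
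Hence each pair $(X_i,X_i\setminus Q_i)$ is distributed as $(X^{l-1},X^l)$.

For some outcome, at least $d/(2\ell)$ of these pairs satisfy (3). Apply Lemma 4.2 to them with $j=(\ell-l)k_1$, noting that $j+k_1\le K$. We obtain $d/(2\ell)=O(K^4s\ell^2)$. ∎

*Proof of Corollary 1.4.* Clearly (c) implies (a). For (a)⇒(b), apply Theorem 4.3 with $\alpha=1+\eta/(2\ell^2)$, so that $\alpha^{\ell^2}\le1+\eta$. For (b)⇒(c), apply Theorem 3.4 with $\eta/8$ in place of $\eta$ and with $\alpha=1+\eta/8$. ∎

## 5 Continual Released Frequency Moments and Related Statistics

### 5.1 Moments, Norms and Submodular Functions

**Lemma 5.1.** *We have $\phi_{1+\eta,0}(f)\le q(1+\eta)/\eta$ in each of the following cases:*

1. *$f=F_p$ and $q=\max(1,p)$;*
2. *$f$ is monotone submodular, $f(\emptyset)=0$ and $q=1$;*
3. *$f(X)=\|\sum_{e\in X}v_e\|^q$, where $q\ge1$, the vectors $v_e$ are nonnegative, and the norm is monotone in the absolute values of the coordinates.*

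*Proof.* If $f(X)=0$, there are no critical sets. Otherwise, it suffices to find a distribution $\pi$ on $X$ such that
$$f(X\setminus P)\ge(1-q\pi(P))f(X)\quad\text{for all }P.$$
Every critical set then has mass above $\eta/(q(1+\eta))$, which bounds the weight of any packing.

In case 1, choose $a$ with probability $x_a^p/F_p$, and then choose a uniform occurrence of $a$. Use $(1-u)^p\ge1-qu$ for $u\in[0,1]$. In case 2, let $\pi$ be proportional to the marginal gains in a fixed ordering of $X$. In case 3, take a nonnegative dual unit vector $w$ attaining the norm of $\sum_ev_e$, and let $\pi(e)$ be proportional to $\langle w,v_e\rangle$. This gives $f(X\setminus P)\ge(1-\pi(P))^qf(X)$. ∎

**Theorem 5.2.** *For fixed $p\ge0$, there is an $\varepsilon$-DP continual release algorithm for $F_p$ using $\tilde O(\psi_p)$ bits. With probability $1-1/T$, all outputs are $(1+\eta,k)$-accurate for*
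$$k=O(\log T\log(T/\eta)/(\varepsilon\eta)).$$
*If $k$ is increased by a factor $O(\eta^{-2})$, each timestamp needs only $\tilde O(1)$ sketch operations and $\tilde O(1)$ additional time.*

*Proof.* The first claim follows from Lemma 5.1 and the first option of Theorem 3.4, after rescaling $\eta$. The second is proved in Appendix A. ∎

### 5.2 The Number of Deleted Users

The next proof is a packing argument in the style of [HT10, DNPR10].

**Theorem 5.3.** *Let $T$ be sufficiently large and $n\ge T$. Suppose an $\varepsilon$-DP continual release algorithm for $F_p$ is $(1+\eta,k)$-accurate at all timestamps with probability $1/2$. Then*
$$k=\Omega(\min\{T^{1/4},\varepsilon^{-1}\log^2T\}).$$
*If $p=0$ and $\eta\ge T^{-1/8}$, the second term can be replaced by $(\varepsilon\eta)^{-1}\log^2T$.*

*Proof.* Assume $U=2k+2\le T^{1/4}$. In one *round*, each of $U$ fixed users inserts a new element. After $c$ rounds, an accurate answer lies in $[Uc/3,Uc]$. These intervals are disjoint for $c=0$ and the $I=\Theta(\log T)$ targets $c_i=4^i\le T^{1/4}$.

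Divide time into $\lfloor\sqrt T\rfloor$ slots of length $\lfloor\sqrt T\rfloor$, and choose $I$ slots. In the $i$-th chosen slot, raise the number of rounds to $c_i$. Fill all other timestamps with $\perp$.

Accurate outputs identify the chosen slots. Each such stream is within $U$ neighbor steps of the empty stream. By group privacy,
$$\binom{\lfloor\sqrt T\rfloor}{I}e^{-\varepsilon U}/2\le1.$$
Since $I\le T^{1/4}$, this gives $\varepsilon U=\Omega(I\log T)$.

For $p=0$, let all users insert the same new element in a round. Then $F_0^{-k}=F_0=c$. Use the targets $c_1=\lceil T^{1/8}\rceil$ and $c_{i+1}=\lfloor(1+\eta)c_i\rfloor+1$, up to $T^{1/4}$. There are $I=\Omega(\log T/\eta)$ of them. ∎

### 5.3 Node Privacy

In an edge stream, regard each edge as a record owned by both endpoints. Deleting a user now means deleting a vertex with all its edges, and user-level privacy becomes node privacy.

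**Corollary 5.4.** *For fixed $p\in[0,2]$, the statistic $\sum_v\deg(v)^p$ of an insertion-only edge stream has an $\varepsilon$-node-private continual release algorithm using $\tilde O(1)$ bits. It has the accuracy stated in the first part of Theorem 5.2, with $k$ counting deleted vertices.*

*Proof.* Lemma 5.1 applies through case 2 for $p\le1$ and case 3 for $p\ge1$. In the proof of Lemma 3.1, choose a uniform endpoint of each sampled edge. The proof then holds with $2\phi$ in place of $\phi$.

For each unordered pair of buckets, allowing repetition, sketch the degree vector of the edges between them. To compute $\hat f_t(B)$, merge the pairs that avoid $B$. Changing the edges at a vertex does not affect this estimate when that vertex hashes into $B$. Thus Lemmas 3.2 and 3.3 apply, with $O(m^2)=\tilde O(1)$ groups of sketches. ∎

### 5.4 General Frequency Sums

Let $f_g=\sum_ag(x_a)$, where $g$ is nondecreasing and $g(0)=0$. The parameter $\phi$ then measures the sharpest relative jump of $g$. Define
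$$\Gamma_\alpha(M)=\max\big(\{1\}\cup\{x/y:\ 1\le y\le x\le M,\ g(x-y)<g(x)/\alpha\}\big),$$
where $x$ and $y$ are integers.

**Lemma 5.5.** *With $c=\lceil(k+1)(1+\eta)/\eta\rceil$ and $n\ge c$,*
$$\phi_{(1+\eta)^2,0}(f_g)\le\tfrac{1+\eta}{\eta}\,\Gamma_{1+\eta}(T),\qquad\phi_{1+\eta,k}(f_g)\ge\Gamma_{(1+\eta)^2}(T/c).$$

*Proof.* Choose $a$ with probability proportional to $g(x_a)$, and then a uniform occurrence. If $P$ is $((1+\eta)^2,0)$-critical, the elements whose terms drop by more than a factor $1+\eta$ have total probability above $\eta/(1+\eta)$. Each loses at least a $1/\Gamma_{1+\eta}(T)$ fraction of its occurrences. This proves the first inequality.

For the second, let $x,y$ attain the maximum, and take $c$ elements of frequency $x$. Then $f_g^{[k]}\ge(c-k)g(x)\ge cg(x)/(1+\eta)$. Deleting $y$ random occurrences of every element gives a critical set that contains each record with probability $y/x$. ∎

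**Example.** Let $g(x)=\mathbf 1[x\ge1]+\mathbf 1[x\ge N]$, with $N\ge2$. Hash-based sampling of distinct elements [BJKST02], with an exact counter for each sampled element, gives a mergeable sketch of $\tilde O(1)$ bits. Event-level private continual release therefore takes polylogarithmic space [GTZ26].

At the user level, Theorem 3.4 and Lemma 5.5 give space $\tilde O(N)$. This is nearly necessary, even at ratio $3/2$. Put $c=5(k+1)$, and suppose $c\le n$ and $cN\le T$. Take $N$ copies of each of $c$ elements, with one user per record, and let $Q_i$ contain the $i$-th copy of every element. Then $f_g^{-k}\ge2c-k>1.5c$, while deleting $Q_i$ leaves value $c$. Lemma 4.1 gives
$$s=\Omega\big(N/((k+1)^2\log T)\big).$$
For polylogarithmic $k$ and $N=\lfloor T/c\rfloor$, this is nearly linear in $T$.

## 6 Extension to Sliding Windows

Fix $f=F_p$, and let $X_t$ contain the records of the last $W$ timestamps. The main difficulty is to bound the movement of $G_j(X_t)$ independently of the number of buckets, since that number grows with the movement budget.

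We use the smoothness property of [BO07]. For $\zeta\in(0,1]$, let $\beta(\zeta)=\zeta$ if $p\le1$, and $\beta(\zeta)=(\zeta/(2p))^p$ otherwise.

**Lemma 6.1.** *If $Y\subseteq X$ and $f(X)\le(1+\beta(\zeta))f(Y)$, then $f(X\cup C)\le(1+\zeta)f(Y\cup C)$ for every $C$ disjoint from $X$.*

*Proof.* For $p\le1$, concavity gives $f(X\cup C)-f(Y\cup C)\le f(X)-f(Y)$. For $p>1$, superadditivity gives $f(X\setminus Y)\le\beta(\zeta)f(Y)$. The triangle inequality then bounds the ratio by $(1+\zeta/(2p))^p\le1+\zeta$. ∎

Put $\beta=\beta(\eta)$. Divide the range of $f$ into $N=O(\log T/\beta)$ *classes*: the set $\{0\}$ and the intervals $[(1+\beta)^i,(1+\beta)^{i+1})$. The *$j$-signature* of $X$ lists the classes of $G_0(X),G_j(X),\dots,G_{Nj}(X)$.

**Lemma 6.2.** *If $Y\subseteq X$ have the same $j$-signature and $C$ is disjoint from $X$, then*
$$G_{Nj}(X\cup C)\le(1+\eta)G_j(Y\cup C).$$

*Proof.* The signature is monotone and has $N+1$ entries. So $G_{ij}(X)$ and $G_{(i+1)j}(X)$ share a class for some $i<N$.

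Let $B$ be the union of bucket sets attaining $G_{ij}(X)$ and $G_j(Y\cup C)$. Then $|B|\le(i+1)j\le Nj$, and
$$f(X_{-B})\le G_{ij}(X)\le(1+\beta)G_{(i+1)j}(Y)\le(1+\beta)f(Y_{-B}).$$
Lemma 6.1 now gives
$$f((X\cup C)_{-B})\le(1+\eta)f((Y\cup C)_{-B})\le(1+\eta)G_j(Y\cup C).\qquad∎$$

The privacy guarantee below is the user-level form of window privacy [KPXP14].

**Theorem 6.3.** *For fixed $p\ge0$, there is an algorithm with $\tilde O(\psi_p)$ bits whose outputs are $(1+\eta,\tilde O(1))$-accurate for $F_p$ on all windows, with probability $1-1/T$. Its whole output history is $\varepsilon$-DP for neighbors whose differences lie within $W$ consecutive timestamps.*

*Proof.* Divide time into epochs of length $W$. For each epoch, run an independent copy of Algorithm 1 with privacy parameter $\varepsilon/3$. The copy reads that epoch and the preceding one. Any $W$ consecutive timestamps affect at most three copies, and only two copies are stored at once.

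*Movement.* Within an epoch, write $X_t=A_t\cup C_t$, where the old part $A_t$ shrinks and the new part $C_t$ grows. Each entry of a signature of either part is monotone in $t$. Thus the epoch splits into at most $2N^2$ intervals on which the $\Delta$-signature of $A_t$ and the $N\Delta$-signature of $C_t$ are constant. This count does not depend on $\Delta$ or $m$.

On such an interval $[t_1,t_2]$, put $z_t=G_\Delta(A_{t_2}\cup C_{t_1})$. Then $z_t\le G_\Delta(X_t)$. Two applications of Lemma 6.2 give
$$G_{N^2\Delta}(X_t)\le(1+\eta)G_{N\Delta}(A_t\cup C_{t_1})\le(1+\eta)^2z_t.$$
So Lemma 3.3 applies with $\Lambda=2N^2L$, $b=(N^2+1)\Delta$ and $\rho=(1+\eta)^2$. Choose $m=\tilde O(1)$ by Lemmas 3.1 and 5.1.

*Estimates.* Let $\zeta=\eta/(6m)$ and $\beta'=\beta(\zeta)$. Maintain a separate smooth histogram [BO07] for each bucket, as follows. At every timestamp, create a checkpoint and start a $(1+\beta'/3)$-approximate sketch of that bucket's suffix. Whenever three consecutive checkpoints have first estimate at most $1+\beta'/3$ times the third, delete the middle one. With estimates clipped to $\{0\}\cup[1,V]$, only $O(\log T/\beta')$ checkpoints remain. Amplify so that these estimates are correct on all time intervals.

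If consecutive checkpoints are not adjacent in time, then at some earlier moment their suffix values were within a factor $1+\beta'$. Consider the suffix that starts at the first checkpoint inside the window. By Lemma 6.1, replacing the bucket's window contents by this suffix loses at most a factor $1+\zeta$, whatever records of other buckets are added. Replacing buckets one at a time loses at most $(1+\zeta)^m\le1+\eta/3$.

At every checkpoint, also keep amplified $(1+\eta/3)$-approximate sketches. Their seeds are shared across buckets and independent of the pruning. Compute $\hat f_t(B)$ by merging the chosen suffixes outside $B$ and multiplying the estimate by $1+\eta/3$. These estimates are local. With $\tilde O(1)$ repetitions, they are correct with probability $1-1/(10T^2)$.

Lemmas 3.1–3.3, a union bound over epochs and timestamps, and a rescaling of $\eta$ complete the proof. ∎

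The restriction on privacy cannot simply be dropped. Suppose $k<W$. In each epoch, let either all or none of $k+1$ fixed users insert one record each. Accurate outputs reveal all $\lfloor T/W\rfloor$ choices. As in Theorem 5.3, pure privacy for entire histories would force $\varepsilon(k+1)\ge(\lfloor T/W\rfloor-1)\ln2$.

## A Missing Details of Section 5

### A.1 Proof of the Running Time Claim in Theorem 5.2

We replace the enumeration by a convex relaxation, in the spirit of [CZ13]. We use the following consequence of [BLNR15]. For a sufficiently large constant $C$, a convex $1$-Lipschitz function on $[0,1]^m$ can be minimized to within $\nu$, with probability $2/3$ and in time $\mathrm{poly}(m/\nu)$, from evaluations with error at most $(\nu/m)^C$.

Let $f=F_p^{1/p}$ for $p\ge1$ and $f=F_p$ for $p<1$. It suffices to release $f$, and Lemma 5.1 gives $\phi_{1+\eta,0}(f)=O(1/\eta)$. Let $x^i$ be the current frequency vector of bucket $i$. For $w\in[0,1]^m$, define
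$$\Phi(w)=\Big\|\sum_iw_ix^i\Big\|_p\quad(p\ge1),\qquad\Phi(w)=\int_0^1f\Big(\sum_{i:w_i>u}x^i\Big)\,du\quad(p<1).$$
The second expression is the Lovász extension of a submodular function. In both cases:

* $\Phi$ is convex and nondecreasing, and $\Phi(\mathbf 1)=f(X_t)$;
* $\Phi$ does not depend on $x^i$ when $w_i=0$;
* $\Phi$ is $f(x^i)$-Lipschitz in $w_i$;
* $\Phi(w)\ge u\,f(\sum_{i:w_i\ge u}x^i)$ for every $u\in(0,1]$.

**The mechanism.** Use the levels $(1+\eta)^j/4$, for $j\ge0$, up to the first that is at least $V$. Let $\Lambda=O(\log T/\eta)$ be their number, and take $\Delta$ from Lemma 2.1. Put $b=\lceil2(\Delta+2)/\eta^2\rceil$, and choose $h$ by case 1 of Lemma 3.1. For a level $y$, let $\tau=\eta y/(\Delta+2)$ and
$$H_t(y)=\min_{w\in[0,1]^m}\Big\{\Phi(w)/\tau+\sum_i(1-w_i)\Big\}.$$
Setting the weight of a changed bucket to zero shows that $H_t(y)$ has sensitivity $1$.

Suppose we have estimates $\tilde H_t(y)$ with error at most $1$. At each timestamp, take the lowest level $y$ not yet accepted, and submit $\tilde H_t(y)-y/\tau$ with threshold $\theta=\Delta+1$. Accept levels until the answer is "no" or none remain. Output the highest accepted level, or $0$ if there is none.

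**Accuracy.** A "yes" implies $y<\tau H_t(y)\le f(X_t)$, so no output exceeds the true value.

A "no" implies $H_t(y)<(1+\eta)y/\tau$. For a minimizer $w$, the set $B=\{i:w_i<1-\eta\}$ has size at most $H_t(y)/\eta\le b$. Therefore
$$G_b(X_t)\le\frac{\Phi(w)}{1-\eta}\le\frac{1+\eta}{1-\eta}\,y.$$
At the lowest level, this is below $1$, so $G_b(X_t)=0$. At any other level, the output is $y/(1+\eta)$. Lemma 3.1 now gives accuracy $(1+O(\eta),2b)$.

**Computing the estimates.** Estimate each $f(x^i)$ from above within a factor $2$, and fix $w_i=0$ if the estimate exceeds $4m^2\tau$. Since $H_t(y)\le m$, a minimizer has $w_if(x^i)\le\tau m$. Each fixed coordinate was therefore at most $1/(2m)$, and the optimum rises by at most $1/2$.

On the remaining coordinates, the objective has size and Lipschitz constant $\mathrm{poly}(m)$. We can evaluate it to any prescribed error $1/\mathrm{poly}(m)$ by rounding $w$ to a polynomially fine grid and combining sketches of relative error $1/\mathrm{poly}(m)$. Only $m^{O(m)}$ vectors can be queried at a timestamp. Thus $O(m\log m+\log(T/\delta))$ repetitions make all evaluations correct, even for adaptively chosen $w$.

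Apply the minimization algorithm with median amplification. With probability $1-\delta$, we obtain $|\tilde H_t(y)-H_t(y)|\le1$ for all timestamps and levels. This uses $\mathrm{poly}(m,\log(T/\delta))$ sketch operations per query.

**Privacy.** For two neighbors, the coins of this computation are good for both with probability $1-2\delta$. For such coins, the queries differ by at most $3$. The mechanism is therefore $(\varepsilon,2\delta)$-DP.

We obtain pure privacy by the standard mixing argument, also used in [BGMZ23, GTZ26]. An output history is determined by $\Lambda$ nondecreasing acceptance times in $[T+1]$. With probability $1/(10T)$, ignore the data and use $\Lambda$ independent uniform times in sorted order. Every history now has probability at least $\gamma=(T+1)^{-\Lambda}/(10T)$.

Choose $2\delta=\varepsilon\gamma$. The probabilities of any history on two neighbors differ by a factor of at most $e^\varepsilon+\varepsilon\le e^{2\varepsilon}$. Both $m$ and $\log(1/\delta)$ are $\tilde O(1)$, so rescaling $\varepsilon$ and $\eta$ proves the claim. ∎
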